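\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, indentfirst}
\usepackage[textwidth=6in,textheight=9in]{geometry}
\usepackage{algorithm, algorithmic}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Tf}{T_{\mathrm{fast}}}
\newcommand{\Ts}{T_{\mathrm{slow}}}

\title{Sharp step counts for progressive iterative regularization methods in B-spline fitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the regularized randomized progressive iterative approximation (RPIA) of Cen, Zhang and Zhong can be accelerated. The setting is cubic B-spline curves and tensor product surfaces with second-difference penalties and well-conditioned collocation matrices. The smoothing width lies between one knot span and the whole domain, and is the same in both directions for surfaces. Let $N$ be the number of control points and $\kappa$ the condition number of the regularized normal equations. RPIA needs of order $N\kappa$ steps to halve the error. Among all methods that change a bounded number of control points per step, in an order independent of the input, and never increase the objective, we prove that the optimal number of steps has the exact order $N\kappa^{3/8}$. It is attained by single-point relaxations with weights $1$ and $2$ in a precomputed order. With a fixed amount of damping, no order improves on $N\kappa$. We also find the sharp dependence on the block size.
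\end{abstract}

\section{Introduction}
A spline can be fitted to data by moving its control points repeatedly, each move being computed from the current residual. This idea is known as Progressive Iterative Approximation (PIA). It goes back to Qi et al.\ in 1975 \cite{Qi} and de Boor in 1979 \cite{deBoor}, and was developed by Lin, Bao and Wang in 2005 \cite{LBW}. Deng and Lin \cite{DL} gave a least-squares version, and Huang and Wang \cite{HW} accelerated it by a memory term. These methods move all control points at once. In 2024, Wu and Liu \cite{WL} introduced the Randomized PIA (RPIA), which moves one small random block per step. In 2025, Cen, Zhang and Zhong \cite{CZZ} added a second-difference penalty to handle noise, proved that the expected iterates converge, and estimated the best regularization parameter.

The penalty makes the problem ill-conditioned, and \cite{CZZ} does not count the steps. Let $N$ be the number of control points and $\kappa$ the condition number, and call $N$ steps a sweep. RPIA is a coordinate descent method, so the analysis of Leventhal and Lewis \cite{LL} gives order $\kappa$ sweeps. With momentum, Lee and Sidford \cite{LS} obtained order $\kappa^{1/2}$, together with a worst-case lower bound for randomly drawn coordinates. The classical bounds for Chebyshev iteration and conjugate gradients have the same order. The effect of the update order was studied by Oswald and Zhou \cite{OZ} and by Sun and Ye \cite{SY}, and optimal step sizes for two blocks by Peng and Yin \cite{PY}. Steinerberger \cite{St} and Shao \cite{Sh} used relaxations with weight $2$, that is, reflections, and then averaged the iterates. To our knowledge, none of this work determines the best count for a fitting problem when both the order and the weights are free.

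This paper determines it for the problems of \cite{CZZ}. We keep two features of RPIA: a step changes one block of control points, and it never increases the objective. We call such a method \emph{progressive}. Let $d=1$ for curves and $d=2$ for surfaces. We assume that the collocation matrices are well conditioned and that the smoothing width $w$, defined in \eqref{eq:H}, lies between $1$ and the number of control points per direction. For surfaces, $w$ is the same in both directions. Then $\kappa\asymp w^{4d}$. For blocks with at most $b$ indices per direction, $1\le b\le w$, put
\begin{equation}\label{eq:T}
\Tf=N\,w^{3d/2}\,b^{-5d/2},\qquad \Ts=N\,w^{4d}\,b^{-5d}.
\end{equation}
For bounded $b$ these have the orders $N\kappa^{3/8}$ and $N\kappa$. Under these assumptions we prove the following.

\begin{enumerate}
\item Every progressive method whose blocks are chosen independently of the input needs at least $c\,\Tf$ steps to halve the error. The updates may be nonlinear and may use memory (Theorem \ref{th:lower}).
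\item This bound is attained up to a constant for every $b$ (Theorems \ref{th:block} and \ref{th:point}). For $b=1$ the method uses only the single-point update of RPIA, multiplied by $1$ or $2$, in a fixed order. It takes $O(\kappa^{3/8})$ sweeps, with no momentum, no averaging and no logarithmic loss.
\item With a fixed amount of damping, the optimal order is $\Ts$, even if the blocks are chosen adaptively. The same holds for linear steps sampled independently, if no point is selected with probability close to one (Theorem \ref{th:slow} and Remark \ref{rem:slow}).
\item For linear methods and sufficiently many data per control point, both lower bounds also hold for white noise and the initial guess of \cite{CZZ} (Theorem \ref{th:noise}).
\end{enumerate}

We count updates only. The optimal order depends on the matrix but not on the data, and the work of finding it is not counted. Our construction marks the limit of progressive methods. It is not a competitor to banded Cholesky factorization, which solves these problems in $O(N)$ operations once the normal equations are formed.

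Several ideas come from elsewhere. Lei, Krauth and Maggs \cite{LKM} explained the speed of event-chain Monte Carlo heuristically by comparing how often a particle moves with how far it has to go; see \cite{EL} for rigorous bounds on that sampler. Our first lower bound makes a similar comparison, and it also resembles the hybrid argument for quantum search \cite{BBBV}. Storing surplus energy in one travelling variable recalls the demon of Creutz \cite{Cr}. We also use nested dissection \cite{Ge}, Schwarz methods \cite{GO,Xu} and the Solovay--Kitaev theorem \cite{DN}.

Section 2 recalls the fitting problems and collects basic estimates. Section 3 defines progressive methods, and Section 4 proves the lower bounds. Section 5 constructs optimal methods for $b\ge2$, and Section 6 does so for $b=1$. Section 7 treats noisy data, and Section 8 concludes.

\section{The regularized fitting problems}
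The coordinates of the data are fitted separately, so we take scalar data. We write $|\cdot|$, $|\cdot|_1$, $|\cdot|_\infty$ and $|\cdot|_F$ for the Euclidean, sum, maximum and Frobenius norms. An interval is a set of consecutive indices, $\one_K$ is the indicator of a set $K$, and $\one_i$ is the $i$th unit vector. Vectors are multiplied entrywise.

\subsection{The case of curves}
Let $A\in\R^{m\times n}$ be the collocation matrix and $q\in\R^m$ the data. Let $L=\operatorname{tridiag}(1,-2,1)\in\R^{n\times n}$ and $\Gamma=\gamma L$ with $\gamma>0$. The problem in \cite{CZZ} is to minimize
\[
|Ap-q|^2+\lambda|\Gamma p|^2=|\hat Ap-\hat q|^2,\qquad
\hat A=\begin{bmatrix}A\\ \sqrt\lambda\,\Gamma\end{bmatrix},\quad
\hat q=\begin{bmatrix}q\\0\end{bmatrix}.
\]
We normalize its matrix by
\begin{equation}\label{eq:H}
G=\frac nm A^TA,\qquad w=\Big(\frac{\lambda\gamma^2n}{m}\Big)^{1/4},\qquad
H=\frac{\hat A^T\hat A}{\lambda\gamma^2}=L^2+w^{-4}G .
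\end{equation}

\begin{assumption}\label{ass}
We have $a_0I\preceq G\preceq a_1I$ with $a_0>0$, $G_{ij}=0$ for $|i-j|>3$, and $1\le w\le n$.
\end{assumption}

The conditions on $G$ hold for cubic B-splines with quasi-uniform knots and sufficiently many evenly spread parameters \cite{ZSW}. Assumption \ref{ass} is in force throughout. The positive constants $c$, $C$, and those implied by $\asymp$, depend only on $a_0$ and $a_1$.

Put $\langle u,v\rangle=u^THv$ and $\|u\|^2=\langle u,u\rangle$. If $p^*$ is the minimizer, the objective exceeds its minimum by a fixed multiple of $\|p-p^*\|^2$. Orthogonality and operator norms refer to this inner product. We extend vectors by zero to $\mathbb Z$ and write $(Du)_i=u_i-u_{i-1}$ and $(\Delta u)_i=u_{i+1}-2u_i+u_{i-1}$.

\begin{lemma}\label{lem:basic}
For all $u\in\R^n$ and $\theta:\mathbb Z\to[0,1]$,
\begin{gather}
\|u\|\le C|u|,\qquad |u|\le Cw^2\|u\|,\qquad |Du|\le Cw\|u\|,\label{eq:global}\\
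\|\theta u\|\le C\big(\|u\|+|D\theta|_\infty|Du|+|(\Delta\theta)u|\big).\label{eq:cut}
\end{gather}
If $u$ has at most $\rho$ nonzero entries, then for every interval $K$,
\begin{equation}\label{eq:local}
|u|\le\rho^2\|u\|,\quad |Du|\le\rho\|u\|,\quad |u|_\infty\le\sqrt2\,\rho^{3/2}\|u\|,\quad
\|\one_Ku\|\le C\rho^{3/2}\|u\|.
\end{equation}
\end{lemma}
\begin{proof}
The bounds \eqref{eq:global} follow from \eqref{eq:H} and $|Du|^2=-u^TLu\le|u|\,\|u\|$. For \eqref{eq:cut}, use
\[
(L(\theta u))_i=\theta_i(Lu)_i+(D\theta)_{i+1}(Du)_{i+1}+(D\theta)_i(Du)_i+(\Delta\theta)_iu_i
\]
and $w^{-4}(\theta u)^TG(\theta u)\le a_1w^{-4}|u|^2\le C\|u\|^2$.

If $u$ has at most $\rho$ nonzero entries, one of $u_{i-\rho},\dots,u_i$ vanishes. Hence $u_i^2\le\rho\sum_{i-\rho<k\le i}(Du)_k^2$, and $|u|\le\rho|Du|$. Together with $|Du|^2\le|u|\,\|u\|$, this gives the first two bounds in \eqref{eq:local}. The third follows from $u_i^2=\sum_{k\le i}(Du)_k(u_k+u_{k-1})\le2|u||Du|$. The fourth is \eqref{eq:cut} with $\theta=\one_K$, since $\Delta\one_K$ has at most four nonzero entries.
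\end{proof}

\subsection{The case of surfaces}
The surface problem in \cite{CZZ} is to minimize $|\hat A_1P\hat A_2^T-\hat Q|_F^2$. Here $\hat A_1$ and $\hat A_2$ are augmented matrices as above, and $\hat Q$ is the data matrix padded with zeros. Its solution is a sandwich smoother in the sense of \cite{XLR}. After vectorization, the normalized matrix is
\[
H=H_1\otimes H_2 .
\]
For surfaces, Assumption \ref{ass} means that both factors satisfy it with the same $w$. We write $N=n$ if $d=1$ and $N=n_1n_2$ if $d=2$.

A \emph{block of size $b$} is a product of $d$ sets, each with at most $b$ indices, not necessarily consecutive. A \emph{box} is a product of $d$ intervals. Let $V_U$ be the space of vectors supported on $U$.

\begin{lemma}\label{lem:block}
If $U$ is a block of size $b$ and $u\in V_U$, then
\[
|u|\le b^{2d}\|u\|,\qquad |u|_1\le b^{5d/2}\|u\|,\qquad |u|_\infty\le2b^{3d/2}\|u\|.
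\]
\end{lemma}
\begin{proof}
For $d=1$, \eqref{eq:local} says that $(H_{UU})^{-1}$ has eigenvalues at most $b^4$ and diagonal entries at most $2b^3$. Both quantities multiply under Kronecker products. Finally, $|u|_1\le b^{d/2}|u|$.
\end{proof}

\begin{lemma}\label{lem:bump}
There are $\asymp Nw^{-d}$ vectors $\phi_j$ with disjoint supports, entries in $[0,1]$ and equal Euclidean norms, such that
\[
|\phi_j|^2\asymp w^d,\qquad |H\phi_j|_\infty\le Cw^{-4d},\qquad \|\phi_j\|^2\asymp w^{-3d}.
\]
Each index lies in at most $7^d$ of the sets $\supp H\phi_j$. Moreover, $\lambda_{\min}(H)\asymp w^{-4d}$ and $\kappa\asymp w^{4d}$.
\end{lemma}
\begin{proof}
Let $d=1$ and $k=\lfloor w\rfloor$. Let $\psi(t)=\sin^4(\pi t)$ on $[0,1]$ and $\psi=0$ elsewhere, and set
\[
\phi_j(i)=\psi\Big(\frac{i-(j-1)k}{k+1}\Big),\qquad 1\le j\le\lfloor n/k\rfloor .
\]
Then $|\phi_j|^2\asymp w$. Since $\psi'''$ is Lipschitz, $|\Delta^2\phi_j|_\infty\le Cw^{-4}$. The vector $L^2\phi_j$ differs from $\Delta^2\phi_j$ only at the indices $1$ and $n$, by $\phi_j(1)$ and $\phi_j(n)$, which are also at most $Cw^{-4}$. As $|G\phi_j|_\infty\le7a_1$, the bound on $H\phi_j$ follows. It gives $\|\phi_j\|^2\le|\phi_j|_1|H\phi_j|_\infty\le Cw^{-3}$, and \eqref{eq:global} gives the reverse bound. The overlap bound follows from the bandwidth of $H$. These vectors and \eqref{eq:global} show that $\lambda_{\min}(H)\asymp w^{-4}$, while $\lambda_{\max}(H)\asymp1$. For $d=2$, take tensor products.
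\end{proof}

\section{Progressive methods}
Given an input $(q,p^{(0)})$, a \emph{progressive method with block size $b$} generates, possibly at random, blocks $U_k$ of size $b$ and iterates $p^{(k)}$. With $e^{(k)}=p^{(k)}-p^*$, we require only that
\[
\delta^{(k)}:=p^{(k)}-p^{(k-1)}\in V_{U_k},\qquad \|e^{(k)}\|\le\|e^{(k-1)}\|.
\]
The method may depend on $H$ in any way. It \emph{halves the error in $T$ steps} if $\|\E e^{(T)}\|\le\frac12\|e^{(0)}\|$ for every input. This corresponds to the convergence in expectation of \cite{CZZ}. Our upper bounds hold in the stronger form $\E\|e^{(T)}\|^2\le\frac14\|e^{(0)}\|^2$. For $0<\eta\le1$, the method is called
\begin{itemize}
\item \emph{oblivious} if the law of $(U_k)_k$ does not depend on the input;
\item \emph{$\eta$-damped} if always $\|e^{(k-1)}\|^2-\|e^{(k)}\|^2\ge\eta\|\delta^{(k)}\|^2$;
\item \emph{linear} if $e^{(k)}=S_ke^{(k-1)}$, where the sequence $(U_k,S_k)_k$ is drawn independently of the input, $\|S_k\|\le1$, and $S_k-I$ has its range in $V_{U_k}$;
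\item \emph{$\eta$-sampled} if it is linear, the pairs $(U_k,S_k)$ are independent, and $\mathbb P(i\in U_k)\le1-\eta$ for all $i$ and $k$.
\end{itemize}

Let $\Pi_X$ be the orthogonal projector onto a subspace $X$. We write $\Pi_U$, $\Pi_z$ and $\Pi_i$ when $X$ is $V_U$, $\R z$ and $\R\one_i$. A \emph{relaxation with weight $\omega\in(0,2]$} is a step $I-\omega\Pi_X$ with $X\subset V_U$ for a block $U$. It is computed from the entries of the gradient $He$ on $U$, and it lowers $\|e\|^2$ by $(2/\omega-1)\|\delta\|^2$. For curves, the \emph{point relaxation} $I-\omega\Pi_i$ reads
\[
p_i\leftarrow p_i+\omega\,\frac{\hat A_{:,i}^T(\hat q-\hat Ap)}{|\hat A_{:,i}|^2}.
\]
For $\omega=1$ this is the RPIA update on a single point. For $\omega=2$ we obtain the reflections $R_z=I-2\Pi_z$ and $R_i=I-2\Pi_i$.

RPIA itself draws a block $U$ from a fixed partition with probability $\tr H_{UU}/\tr H$ and takes $\delta=-\one_U(He)/\tr H_{UU}$. Its count follows from known arguments \cite{CZZ,LL}, and we include it for comparison.

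\begin{theorem}\label{th:rpia}
Under Assumption \ref{ass}, regularized RPIA is linear and $1$-damped. For every partition, it needs $\asymp Nw^{4d}$ steps to halve the error.
\end{theorem}
\begin{proof}
Let $g=\one_U(He)$ and $t=\tr H_{UU}$. Then $\|\delta\|^2\le|g|^2/t$, so the decrease of $\|e\|^2$ is $2|g|^2/t-\|\delta\|^2\ge|g|^2/t\ge\|\delta\|^2$. Put $\mu=\lambda_{\min}(H)/\tr H\asymp N^{-1}w^{-4d}$. Averaging over $U$ gives $\E\|e^{(k)}\|^2\le(1-\mu)^k\|e^{(0)}\|^2$. Conversely, $\E e^{(k)}=(I-H/\tr H)^ke^{(0)}$, and this matrix has norm $(1-\mu)^k\ge1-k\mu$.
\end{proof}

\section{Lower bound analyses for progressive methods}
In this section curves and surfaces are treated together.

\begin{theorem}\label{th:lower}
Let Assumption \ref{ass} hold. If an oblivious progressive method with block size $b$ halves the error in $T$ steps, then $T\ge c\,\Tf$.
\end{theorem}
\begin{proof}
Let $\nu_i$ be the expected number of $k\le T$ with $i\in U_k$. These numbers do not depend on the input, and $\sum_i\nu_i\le b^dT$. Since $\|\delta^{(k)}\|\le2\|e^{(0)}\|$, Lemma \ref{lem:block} gives
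\begin{equation}\label{eq:move}
\big|\E e^{(T)}_i-e^{(0)}_i\big|\le4b^{3d/2}\nu_i\|e^{(0)}\|.
\end{equation}
Take $e^{(0)}=\phi_j$. As the error is halved,
\[
\tfrac12\|\phi_j\|^2\le\langle\phi_j,\phi_j-\E e^{(T)}\rangle
\le Cw^{-4d}b^{3d/2}\|\phi_j\|\sum_{i\in\supp H\phi_j}\nu_i .
\]
By Lemma \ref{lem:bump}, the last sum is at least $cw^{5d/2}b^{-3d/2}$. Summing over $j$ gives $7^db^dT\ge cNw^{3d/2}b^{-3d/2}$.
\end{proof}

\begin{theorem}\label{th:slow}
Let Assumption \ref{ass} hold. If a progressive method with block size $b$ is $\eta$-damped or $\eta$-sampled and halves the error in $T$ steps, then $T\ge c\,\eta\,\Ts$.
\end{theorem}
\begin{proof}
We first show that in both cases
\begin{equation}\label{eq:length}
\big|\E e^{(T)}-e^{(0)}\big|_1^2\le(2b)^{5d}\eta^{-1}T\,\|e^{(0)}\|^2 .
\end{equation}
For a damped method, Lemma \ref{lem:block} gives $\|e^{(k-1)}\|^2-\|e^{(k)}\|^2\ge\eta b^{-5d}|\delta^{(k)}|_1^2$. Summation and the Cauchy--Schwarz inequality give the bound on every trajectory, hence also in expectation.

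For a sampled method, let $x_k=\E e^{(k)}$ and $\delta=(S_k-I)x_{k-1}$. By independence, $x_k=x_{k-1}+\E\delta$. If $\delta'$ is an independent copy of $\delta$, then
\[
\|x_{k-1}\|^2\ge\E\|x_{k-1}+\delta\|^2=\|x_k\|^2+\tfrac12\E\|\delta-\delta'\|^2 .
\]
The vector $\delta-\delta'$ is supported on a block of size $2b$. Also $(\E\delta_i)^2\le\mathbb P(i\in U_k)\,\E\delta_i^2$, so $\operatorname{Var}\delta_i\ge\eta\,\E\delta_i^2$. Therefore
\[
\|x_{k-1}\|^2-\|x_k\|^2\ge(2b)^{-4d}\sum_i\operatorname{Var}\delta_i
\ge\eta(2b)^{-4d}\,\E|\delta|^2\ge\eta(2b)^{-5d}|x_k-x_{k-1}|_1^2 ,
\]
and \eqref{eq:length} follows as before.

Now take $e^{(0)}=u=\sum_j\phi_j$. Then $|Hu|_\infty\le Cw^{-4d}$ and $\|u\|^2\ge cNw^{-4d}$. Halving requires
\begin{equation}\label{eq:dual}
\tfrac12\|u\|^2\le|Hu|_\infty\big|\E e^{(T)}-u\big|_1 .
\end{equation}
Thus $T\ge c\eta b^{-5d}\|u\|^2/|Hu|_\infty^2\ge c\,\eta\,\Ts$.
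\end{proof}

\begin{remark}\label{rem:adaptive}
Every progressive method, oblivious or not, satisfies $|e^{(T)}-e^{(0)}|_1\le2Tb^{5d/2}\|e^{(0)}\|$. By \eqref{eq:dual}, it needs at least $cN^{1/2}w^{2d}b^{-5d/2}$ steps. This has the order $\Tf$ when $N\asymp w^d$.
\end{remark}

\section{Optimal block methods}
We first write the exact solution on a box as a product of relaxations, and then combine the boxes in a Schwarz iteration.

\subsection{The case of curves}\label{sec:curves}
Fix an interval $J$ of length $\rho$ with left endpoint $j_0$, and $v\in V_J$ with $\|v\|=1$. Choose the sign of $f=\pm\one_{j_0}/\|\one_{j_0}\|$ so that $\langle f,v\rangle\ge0$. Then $r=\|v+f\|$ lies in $[\sqrt2,2]$.

Call $y\in V_J$ \emph{admissible} if $\|y\|\le4/3$. Since $4/3<r$, for admissible $y$ and $g\ne0$ there is exactly one $a>0$ with $\|y+ag\|=r$. We write
\[
[y,g]=y+ag .
\]
The term $ag$ stores the energy that $y$ lacks. Note that $[v,f]=v+f$ and $[0,f]=rf$. Two distinct vectors $x,x'$ of equal norm are exchanged by $R_{x-x'}$. We use this to move between vectors of the form $[y,g]$, omitting the step if they coincide.

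\begin{lemma}\label{lem:conj}
If $W$ is orthogonal and $W[v,f]=[0,f]$, then for every $\omega$,
\[
I-\omega\Pi_v=(W^{-1}R_fW)\,(I-\omega\Pi_f)\,(W^{-1}R_fW).
\]
\end{lemma}
\begin{proof}
We have $W^{-1}R_fW=R_{v+f}$, and this reflection maps $f$ to $-v$.
\end{proof}

We build $W$ from \emph{passes}. Fix a smooth $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For an integer $s\ge1$, put
\[
\theta_t(i)=\chi\Big(\frac{j_0+ts-i}{s}\Big),\qquad 0\le t\le\tau,
\]
where $\tau\le\rho/s+2$ is the least integer with $j_0+(\tau-1)s\ge\max J$. On $J$ we have $\theta_0=0$ and $\theta_\tau=1$. Let $g_0=f$, and for $t\ge1$ let $g_t$ be the unit vector at $\min\{j_0+(t-1)s,\max J\}$. Suppose that all the vectors $y_t=y+\theta_t(y'-y)$ are admissible. A pass from $[y,f]$ to $[y',f]$ is the sequence
\begin{equation}\label{eq:pass}
[y_0,g_0],\ [y_1,g_1],\ \dots,\ [y_\tau,g_\tau],\ [y',g_{\tau-1}],\ \dots,\ [y',g_0].
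\end{equation}
The vectors $y_t-y_{t-1}$, $g_{t-1}$ and $g_t$ are supported in $J\cap[j_0+(t-2)s,\,j_0+ts)$. Hence a pass takes at most $2\tau$ reflections, each along a vector supported on at most $2s$ consecutive indices of $J$.

\begin{lemma}\label{lem:vector}
Let $b\ge2$. Then $I-\omega\Pi_v$ is a product of one point relaxation with weight $\omega$ and at most $C(1+\rho/b)^{5/2}$ reflections. Each factor involves at most $b$ consecutive indices of $J$.
\end{lemma}
\begin{proof}
Take $s=\lfloor b/2\rfloor$. We have $|D\theta_t|_\infty\le C/s$ and $|\Delta\theta_t|_\infty\le C/s^2$, and $\Delta\theta_t$ has at most $s+1$ nonzero entries. By \eqref{eq:cut} and \eqref{eq:local},
\[
\|\theta_tv\|\le C\big(1+\rho/s+(\rho/s)^{3/2}\big).
\]
Let $k=\lceil3\max_t\|\theta_tv\|\rceil\le C(1+\rho/b)^{3/2}$. For $a=0,\dots,k-1$, make a pass with $y=(1-a/k)v$ and $y'=y-v/k$. This is allowed, because $\|y_t\|\le1+\|\theta_tv\|/k\le4/3$. The product $W$ of these at most $2\tau k$ reflections maps $[v,f]$ to $[0,f]$. Its inverse is the same product in reverse order, so Lemma \ref{lem:conj} finishes the proof.
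\end{proof}

\begin{lemma}\label{lem:interval}
Let $b\ge2$ and $\omega\in\{1,2\}$. Then $I-\omega\Pi_J$ is a product of at most $C(1+\rho/b)^{5/2}$ relaxations with weights in $\{1,2\}$, each on at most $b$ consecutive indices of $J$.
\end{lemma}
\begin{proof}
If $\rho\le b$, one relaxation suffices. Otherwise remove three consecutive middle indices. This leaves two possibly empty intervals $J_\pm$ of length at most $\rho/2$, and $V_{J_-}\perp V_{J_+}$ by the bandwidth of $H$. Hence there are unit vectors $v_1,v_2,v_3\in V_J$ with
\begin{equation}\label{eq:dissect}
I-\omega\Pi_J=(I-\omega\Pi_{J_-})(I-\omega\Pi_{J_+})\prod_{a=1}^3(I-\omega\Pi_{v_a}).
\end{equation}
Apply Lemma \ref{lem:vector} to each $v_a$ and continue with $J_\pm$. At depth $j$, at most $2^j$ intervals are split, and their lengths lie between $b$ and $2^{-j}\rho$. Charging each unsplit interval to its parent, we get at most $C\sum_{j\ge0}2^j(2^{-j}\rho/b)^{5/2}\le C(\rho/b)^{5/2}$ factors.
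\end{proof}

\subsection{The case of surfaces}
Factorizations for curves can be multiplied. We allow an error $\varepsilon\ge0$ for later use.

\begin{lemma}\label{lem:product}
Suppose that for $a=1,2$ and $\omega=1,2$, the operator $I-\omega\Pi_{J_a}$ for $H_a$ is within $\varepsilon$ of a product of at most $t$ relaxations with weights in $\{1,2\}$ on blocks of size $b$ in $J_a$. Then $I-\Pi_{J_1\times J_2}$ is within $(t+1)\varepsilon$ of a product of at most $t^2$ such relaxations on blocks of size $b$ in $J_1\times J_2$.
\end{lemma}
\begin{proof}
For an orthogonal projector $P$, the map $S\mapsto S\otimes P+I\otimes(I-P)$ is multiplicative and does not increase distances. It sends $I-\omega\Pi_X$ to $I-\omega\Pi_X\otimes P$. With $P=\Pi_{J_2}$, it follows that $I-\Pi_{J_1\times J_2}$ is within $\varepsilon$ of a product of at most $t$ factors $I-\omega\Pi_X\otimes\Pi_{J_2}$. Now exchange the two directions and take $P=\Pi_X$. Each of these factors is within $\varepsilon$ of a product of at most $t$ factors $I-\omega'\Pi_X\otimes\Pi_Y=I-\omega'\Pi_{X\otimes Y}$. All factors have norm at most one, so the errors add.
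\end{proof}

\subsection{The global iteration}
The next lemma is the usual stable splitting of Schwarz theory.

\begin{lemma}\label{lem:cover}
Let $1\le s\le w$. There are $2^d$ families of boxes with sides at most $13s$, and with at most $CNs^{-d}$ boxes in total, that have the following properties. The spaces $V_U$ within one family are mutually orthogonal, and the projectors $P_1,\dots,P_{2^d}$ onto their sums satisfy
\begin{equation}\label{eq:split}
\|u\|^2\le C(w/s)^{4d}\sum_a\|P_au\|^2\qquad\text{for all }u .
\end{equation}
\end{lemma}
\begin{proof}
Let $d=1$. Fix a smooth $\chi_0:\R\to[0,1]$ of period $4$ that equals $1$ on $[0,1]$ and $0$ on $[2,3]$, and put $\theta(x)=\chi_0(x/(4s))$. Each of $\theta$ and $1-\theta$ vanishes on a periodic set of closed gaps of length $4s$, which are $12s$ apart. The intervals of indices between the gaps form its family. A gap contains at least four integers, which gives the orthogonality. By \eqref{eq:global} and \eqref{eq:cut}, multiplication by $\theta$ or by $1-\theta$ has norm at most $C(w/s)^2$.

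For $d=2$, take products. In both cases $u=\sum_au_a$ with $P_au_a=u_a$ and $\|u_a\|\le C(w/s)^{2d}\|u\|$. Now \eqref{eq:split} follows from $\|u\|^2=\sum_a\langle P_au,u_a\rangle$.
\end{proof}

\begin{algorithm}[ht]
\caption{Optimal progressive iteration for curve and surface fitting}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} data, initial control points, block size $b$, number of cycles $k_0$.
\STATE \textbf{Output:} updated control points.
\FOR{$k=1,\dots,k_0$}
\FOR{each family of Lemma \ref{lem:cover} with $s=w$, and each box $U$ in it}
\STATE apply the relaxations in the factorization of $I-\Pi_U$;
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:block}
Let Assumption \ref{ass} hold and $2\le b\le w$. There is a sequence of at most $C\,\Tf$ relaxations with weights in $\{1,2\}$ on blocks of size $b$, depending only on $H$ and $b$, whose product has norm at most $1/4$.
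\end{theorem}
\begin{proof}
We use Algorithm \ref{alg}. By Lemmas \ref{lem:interval} and \ref{lem:product}, a box takes at most $C(w/b)^{5d/2}$ steps. There are at most $CNw^{-d}$ boxes, so a cycle takes at most $C\,\Tf$ steps. It maps an error $x_0$ successively to $x_a=(I-P_a)x_{a-1}$ for $a=1,\dots,2^d$. Since $P_ax_a=0$,
\[
\|P_ax_0\|^2\le\|x_0-x_a\|^2\le2^d\sum_{j=1}^{2^d}\|x_j-x_{j-1}\|^2=2^d\big(\|x_0\|^2-\|x_{2^d}\|^2\big).
\]
By \eqref{eq:split} with $s=w$, a cycle has norm at most $1-c$. A constant number $k_0$ of cycles therefore suffices.
\end{proof}

\begin{remark}\label{rem:slow}
Theorem \ref{th:slow} is also sharp for each fixed $\eta\le1/2$ and all $1\le b\le w$. For $b\ge13$, take the boxes of Lemma \ref{lem:cover} with $s=b/13$. At each step, with probability $1/2$, apply $I-\Pi_U$ for a uniformly chosen box $U$, and otherwise do nothing. This randomized Schwarz method \cite{GO} is $1$-damped and $\frac12$-sampled. By \eqref{eq:split}, each step multiplies $\E\|e\|^2$ by at most $1-c/\Ts$. For $b<13$, use RPIA on single points in the same way.
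\end{remark}

\section{Optimal algorithms with single control points}
For $b=1$ there are only finitely many reflections, so the passes \eqref{eq:pass} are not available. We first imitate reflections on two points by point reflections, at a logarithmic price. We then change the construction so that this price is paid rarely enough to disappear from the count.

Until Theorem \ref{th:point} we work with curves. A \emph{pair reflection} is a reflection along a vector supported on at most two consecutive indices. By Lemma \ref{lem:vector} with $b=\omega=2$, a reflection along a vector supported on at most eight consecutive indices is a product of at most $C$ pair reflections on those indices.

We use the Solovay--Kitaev theorem in the following form. \emph{There are absolute constants $\varepsilon_0,C_0>0$ such that, if a finite set $\mathcal G\subset SO(3)$ is closed under inversion and is an $\varepsilon_0$-net, then for $0<\varepsilon<1/2$ every rotation is within $\varepsilon$ of a product of at most $C_0\log^4(1/\varepsilon)$ elements of $\mathcal G$.} This is proved for $SU(2)$ in \cite{DN} and passes to $SO(3)$ by the double cover.

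\begin{lemma}\label{lem:SK}
There is a constant $w_0$ such that the following holds for $w\ge w_0$. If $U$ consists of three consecutive indices, $0\ne z\in V_U$ and $0<\varepsilon<1/2$, then $R_z$ is within $\varepsilon$ of a product of at most $C\log^4(1/\varepsilon)$ reflections $R_i$ with $i\in U$.
\end{lemma}
\begin{proof}
All these reflections fix $V_U^\perp$ pointwise. Identify $V_U$ with Euclidean $\R^3$ by the square root of
\[
H_{UU}=\begin{pmatrix}a&-4&1\\-4&6&-4\\1&-4&a'\end{pmatrix}+O(w^{-4}),\qquad a,a'\in\{5,6\},
\]
and number the point reflections $R_1,R_2,R_3$. First omit the term $O(w^{-4})$. Then $R_1R_2$ and $R_2R_3$ are rotations about different axes. The cosines of their angles are $16/(3a)-1$ and $16/(3a')-1$, which lie in $\{1/15,-1/9\}$. A rational cosine of a rational multiple of $\pi$ equals $0$, $\pm\frac12$ or $\pm1$ \cite{Ni}. So both rotations have infinite order. The closed group that they generate contains two different circle subgroups, and thus equals $SO(3)$.

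By compactness, the words of some fixed maximal length in these rotations and their inverses form an $\varepsilon_0/2$-net. By continuity, the same words form an $\varepsilon_0$-net for the true $H_{UU}$ if $w\ge w_0$. Finally, write $R_z=OR_1O^{-1}$ with $O\in SO(3)$, and approximate $O$ within $\varepsilon/2$.
\end{proof}

The next lemma saves the logarithm. It rests on the fact that moving a jump of a piecewise constant vector does not change the penalty.

\begin{lemma}\label{lem:step}
Let $K\subset\{2,\dots,n-1\}$ be an interval, divided into at most four intervals of length at least two. Let $0\ne z\in V_K$ be constant on each of them. Then $R_z$ is within $C|K|w^{-4}$ of a product of at most $8|K|$ point reflections and at most $C$ pair reflections, all in $K$.
\end{lemma}
\begin{proof}
A jump of height $h$ contributes the entries $h$ and $-h$ to $Lz$, and different jumps contribute at different indices. So $|Lz|^2$ is twice the sum of the squared jumps, wherever they are located. In particular, $|z|_\infty\le C\|z\|$.

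Move the right end of the first piece to the left, one index at a time, until this piece has length two. Then do the same with the following pieces. After at most $4|K|$ moves we reach a vector $z^\circ\ne0$ supported on at most eight consecutive indices. A move that changes the vector has the form $x\mapsto x+t\one_i$ with $t\neq0$, and it preserves $|Lx|$. Since $(L^2)_{ii}=6$, this forces $t=-(L^2x)_i/3$. On the other hand,
\[
R_ix=x-2\,\frac{(L^2x)_i+w^{-4}(Gx)_i}{6+w^{-4}G_{ii}}\,\one_i .
\]
As $|x|_\infty=|z|_\infty$, the two results differ by at most $Cw^{-4}\|z\|$ in norm. Reflections are isometries, so the product $S$ of the corresponding $R_i$ satisfies $\|Sz-z^\circ\|\le C|K|w^{-4}\|z\|$.

For nonzero $x,x'$ we have $\|R_x-R_{x'}\|\le2\|x-x'\|/\|x\|$. Hence $S^{-1}R_{z^\circ}S=R_{S^{-1}z^\circ}$ is within $C|K|w^{-4}$ of $R_z$. The factor $R_{z^\circ}$ is a product of at most $C$ pair reflections.
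\end{proof}

\begin{lemma}\label{lem:cheap}
Let $J$ be an interval of length $\rho\le13w$, let $v\in V_J$ with $\|v\|=1$, and let $\omega\in\{1,2\}$. Then $I-\omega\Pi_v$ is exactly a product of at most $C\rho^{5/2}$ point relaxations with weights in $\{1,2\}$ and at most $C\rho^{9/4}$ pair reflections, all in $J$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:vector} with $b=2$, we may assume that $\rho$ exceeds a large constant. We use the notation of Section \ref{sec:curves}.

\emph{Step 1: a piecewise constant approximation.} Let $\ell=\lfloor\rho^{1/4}\rfloor\ge4$, and define the cells
\[
K_k=j_0+(k-1)\ell+\{1,\dots,\ell\},\qquad 1\le k\le k_1=\lfloor(\rho-2)/\ell\rfloor .
\]
They avoid both endpoints of $J$. Let $\bar v$ be equal on each cell to the value of $v$ at the first index of that cell, and let $\bar v=0$ outside the cells. Since $v$ vanishes outside $J$, each $v_i-\bar v_i$ is, up to sign, a sum of at most $\ell$ entries $(Dv)_j$ with $|j-i|\le\ell$. Thus $|v-\bar v|\le2\ell|Dv|\le2\rho^{5/4}$. By \eqref{eq:global} and \eqref{eq:local}, for every interval $K$,
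\begin{equation}\label{eq:vbar}
\|\one_K(v-\bar v)\|\le C\rho^{5/4},\qquad \|\one_K\bar v\|\le C\rho^{3/2}.
\end{equation}

Put $h=1/\lceil C_1\rho^{5/4}\rceil$ with a large constant $C_1$. For each $\beta\in\{h,2h,\dots,1\}$ we will map $[\beta v,f]$ exactly to $[(\beta-h)v,f]$, using at most $C\rho\ell$ point reflections and $C\rho$ pair reflections. Composing these $1/h$ maps and applying Lemma \ref{lem:conj} then proves the lemma.

\emph{Step 2: subtracting $h\bar v$.} Let $\bar g_k$ be the indicator of the first two indices of $K_k$. A reflection on three consecutive indices maps $[\beta v,f]$ to $[\beta v,\bar g_1]$. For $0\le a<\ell$ and $1\le k\le k_1$, let
\[
y_{a,k}=\beta v-\frac h\ell\big(a\bar v+\one_{K_1\cup\dots\cup K_k}\bar v\big).
\]
By \eqref{eq:vbar}, if $C_1$ is large,
\[
\|y_{a,k}\|\le\Big(\beta-\frac{ah}{\ell}\Big)+h\|v-\bar v\|+\frac{Ch\rho^{3/2}}{\ell}\le1+Ch\rho^{5/4}\le\frac43 .
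\]
For $a=0,\dots,\ell-1$ in turn, consider the vectors
\[
[y_{a,1},\bar g_1],\ \dots,\ [y_{a,k_1},\bar g_{k_1}],\ [y_{a,k_1},\bar g_{k_1-1}],\ \dots,\ [y_{a,k_1},\bar g_1].
\]
They lead from $[\beta v,\bar g_1]$ to $[\beta v-h\bar v,\bar g_1]$ in at most $2k_1\ell\le2\rho$ moves. The difference of two successive vectors is a linear combination of $\one_{K_k}$, $\bar g_k$ and $\bar g_{k'}$ with $|k-k'|\le1$. So Lemma \ref{lem:step} applies to it, with $|K|\le2\ell$.

Replace each reflection by the product from that lemma. This uses at most $C\rho\ell$ point reflections and $C\rho$ pair reflections, and it produces a vector
\[
\tilde x=[\beta v-h\bar v,\bar g_1]+\zeta,\qquad \zeta\in V_J,\qquad \|\zeta\|\le C\rho\ell w^{-4}\le C\rho^{-11/4}.
\]
Only reflections were applied, so $\|\tilde x\|=r$ exactly.

\emph{Step 3: an exact correction.} Let $\tilde y=\beta v-h\bar v+\zeta$ and $y'=(\beta-h)v$. Then $\tilde y-y'=h(v-\bar v)+\zeta$. By \eqref{eq:vbar} and \eqref{eq:local}, for every interval $K$,
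\begin{equation}\label{eq:correct}
\|\one_K(\tilde y-y')\|\le Ch\rho^{5/4}+C\rho^{3/2-11/4}\le\tfrac13 ,
\end{equation}
provided that $C_1$ and $\rho$ are large. In particular, $\tilde y$ is admissible. The vector $\tilde x$ has norm $r$ and equals $\tilde y$ plus a positive multiple of $\bar g_1$. Hence $\tilde x=[\tilde y,\bar g_1]$, and a reflection on three consecutive indices maps it to $[\tilde y,f]$.

Now make one pass \eqref{eq:pass} with $s=1$ from $[\tilde y,f]$ to $[y',f]$. On $J$, each $1-\theta_t$ is the indicator of an interval. So the intermediate vectors $y'+(1-\theta_t)(\tilde y-y')$ are admissible by \eqref{eq:correct}. The pass uses at most $C\rho$ pair reflections.
\end{proof}

\begin{theorem}\label{th:point}
Let Assumption \ref{ass} hold, for curves or for surfaces. There are indices $i_k$ and weights $\omega_k\in\{1,2\}$, depending only on $H$, such that
\[
\big\|(I-\omega_T\Pi_{i_T})\cdots(I-\omega_1\Pi_{i_1})\big\|\le\frac38,\qquad T\le CNw^{3d/2}\asymp N\kappa^{3/8}.
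\]
\end{theorem}
\begin{proof}
First let $w\ge w_0$, where the constant $w_0$ is increased as needed. Let $J$ be an interval with $3\le|J|\le13w$, and let $\omega\in\{1,2\}$. Apply \eqref{eq:dissect} until all intervals have length at most three, and choose orthonormal bases on those. At depth $j$ this gives at most $3\cdot2^j$ unit vectors, each supported on an interval of length at most $2^{-j}|J|$. By Lemma \ref{lem:cheap} and two geometric sums, $I-\omega\Pi_J$ is a product of at most $Cw^{5/2}$ point relaxations and $Cw^{9/4}$ pair reflections.

Each pair lies in three consecutive indices of $J$. Replace its reflection by the product from Lemma \ref{lem:SK} with $\varepsilon=w^{-6}$. This adds at most $Cw^{9/4}\log^4w\le Cw^{5/2}$ point reflections, and the total error is at most $Cw^{9/4-6}\le w^{-3}$.

In the families of Lemma \ref{lem:cover} with $s=w$, only an interval at the boundary can have fewer than three indices. Extend any such interval to three. The gaps have length $4w$, so the orthogonality and \eqref{eq:split} are preserved. By the above and Lemma \ref{lem:product}, each $I-\Pi_U$ in Algorithm \ref{alg} is within $Cw^{-1/2}$ of a product of at most $Cw^{5d/2}$ point relaxations in $U$.

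Both operators preserve $V_U$ and fix $V_U^\perp$ pointwise. The spaces $V_U$ of one family are orthogonal, so the error of a family is the largest error of its boxes. The whole product is therefore within $C2^dk_0w^{-1/2}\le1/8$ of $k_0$ exact cycles. These have norm at most $1/4$, by the proof of Theorem \ref{th:block}. The number of steps is at most $CNw^{-d}w^{5d/2}$.

If $w<w_0$, use single points as boxes, sorted into $4^d$ families by their residues modulo $4$. Then $\sum_a\|P_au\|^2=\sum_i(Hu)_i^2/H_{ii}\ge c\|u\|^2$. The argument of Theorem \ref{th:block} gives norm at most $1/4$ in $CN$ steps.
\end{proof}

\begin{remark}
The weight $2$ can be lowered, and we can say by how much. In Theorems \ref{th:block} and \ref{th:point}, replacing it by $2-\eta$ changes each box operator by at most $C\eta(w/b)^{5d/2}$. So the method still halves the error if $\eta\le c(b/w)^{5d/2}$. Conversely, relaxations with weights at most $2-\eta$ are $\eta/2$-damped. By Theorem \ref{th:slow}, they can reach the order $\Tf$ only if $\eta=O((b/w)^{5d/2})$. For single points, the critical distance from the weight $2$ thus has the order $\kappa^{-5/8}$.
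\end{remark}

\section{Noisy data and examples}
The lower bounds of Section 4 used specially chosen inputs. For linear methods, white noise is already hard enough.

Let $M$ be the number of data points, and let $\mathcal A=A$ for curves and $\mathcal A=A_1\otimes A_2$ for surfaces. We assume that $\mathcal A$ and $\lambda$ do not depend on the noise. Let $q=\bar q+\xi$, where $\xi$ has mean zero and covariance $\sigma^2I$. As in \cite{CZZ}, the initial control points are data points with $N$ distinct indices. Thus $p^{(0)}=Eq$ with $EE^T=I$.

\begin{theorem}\label{th:noise}
Let Assumption \ref{ass} hold and $M\ge4a_0^{-d}N$. Consider a linear progressive method with block size $b$. Suppose that $T\le c\,\Tf$, or that the method is $\eta$-damped or $\eta$-sampled and $T\le c\,\eta\,\Ts$. Then
\[
\frac1M\E|\mathcal A(p^{(T)}-p^*)|^2\ge\frac{c\,\sigma^2}{w^d},
\qquad\text{whereas}\qquad
\frac1M\E|\mathcal A(p^*-\E p^*)|^2\asymp\frac NM\cdot\frac{\sigma^2}{w^d}.
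\]
\end{theorem}
\begin{proof}
Let $S=S_T\cdots S_1$, $\bar S=\E S$ and $\Sigma=\sum_j\phi_j^T(I-\bar S)\phi_j$. In the first case, \eqref{eq:move} and the disjointness of the supports give $\Sigma\le Cb^{5d/2}w^{-3d/2}T$.

In the second case, note that $\Sigma$ is the average of $u^T(I-\bar S)u$ over all signs in $u=\sum_j\pm\phi_j$. Each such $u$ has $|u|_\infty\le1$ and $\|u\|^2\le CNw^{-4d}$. So \eqref{eq:length} gives $\Sigma\le C(b^{5d}\eta^{-1}TNw^{-4d})^{1/2}$.

Since $\sum_j|\phi_j|^2\asymp N$, in both cases $\Sigma\le\frac12\sum_j|\phi_j|^2$ if $c$ is small. Hence the numbers $\phi_j^T\bar S\phi_j/|\phi_j|^2$ have average at least $1/2$. They are diagonal entries of $\bar S$ in a Euclidean orthonormal basis, so $\E|S|_F^2\ge|\bar S|_F^2\ge cNw^{-d}$.

Write $p^*=Xq$. For curves, $X=(\hat A^T\hat A)^{-1}A^T$ and $XX^T\preceq(\hat A^T\hat A)^{-1}\preceq\frac n{a_0m}I$. For surfaces, $X$ is the Kronecker product of two such matrices. Thus $XX^T\preceq\frac14I$, and $(E-X)(E-X)^T\succeq\frac14I$. As $e^{(T)}=S(E-X)q$,
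\[
\E|e^{(T)}|^2\ge\sigma^2\,\E|S(E-X)|_F^2\ge c\,\sigma^2Nw^{-d}.
\]
The first claim follows from $|\mathcal Ae|^2\ge a_0^d(M/N)|e|^2$.

The second quantity equals $\sigma^2M^{-1}\tr\big((\mathcal AX)^2\big)$. For curves, the nonzero eigenvalues of $AX$ are the min--max values of the quotient $(1+w^4|Lu|^2/u^TGu)^{-1}$. The eigenvalues of $L^2$ are $\asymp(k/n)^4$ for $1\le k\le n$. Hence
\[
\tr\big((AX)^2\big)\asymp\sum_{k=1}^n\big(1+(wk/n)^4\big)^{-2}\asymp n/w .
\]
For surfaces, the traces multiply.
\end{proof}

The unregularized fit has mean variance $\sigma^2N/M$, so regularization reduces the variance by a factor of order $g=w^d$. The price of this gain is of order $g^4$ sweeps for RPIA. For the best oblivious progressive method with bounded blocks, it is of order $g^{3/2}$ sweeps.

\begin{example}
Take a curve with $\sigma=1$, $n\asymp m^{1/2}$ and $\bar q=A\bar p$, where $\bar p_i=\sin(\pi i/(n+1))$. The mean squared bias of $Ap^*$ is at most $\lambda|\Gamma\bar p|^2/m\asymp(w/n)^4$, and its mean variance is $\asymp n/(mw)$. Balancing these terms, as in \cite{CZZ}, gives $w\asymp m^{3/10}$ and mean squared error $O(m^{-4/5})$.

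During its first $cm^{17/10}$ steps, RPIA stays at mean squared distance at least $cm^{-3/10}$ from $Ap^*$ if its blocks are bounded. Every linear progressive method with bounded blocks does so during its first $cm^{19/20}$ steps. Repeating the sequence of Theorem \ref{th:point} brings this distance down to $m^{-4/5}$ in $O(m^{19/20}\log m)$ steps.
\end{example}

\begin{example}
The rose curve in \cite{CZZ} has $m=1001$, $n=101$, $\gamma=1600$ and $\lambda=1.646\cdot10^{-6}$, so $w\approx0.81$. The other parameters selected there also give $w<1$. In that range $w^4H=w^4L^2+G$ is well conditioned whenever $G$ is, so those experiments lie just below the range in which the slowdown begins.
\end{example}

\section{Concluding remarks}
Under Assumption \ref{ass} and with bounded blocks, regularized RPIA is optimal up to a constant among $\eta$-damped and among $\eta$-sampled progressive methods, for fixed $\eta$. A precomputed order with weights close to $2$ lowers the number of sweeps from $\kappa$ to $\kappa^{3/8}$, and no oblivious progressive method does better. We have not determined the optimal count for undamped methods that choose their blocks from the data, except when $N\asymp w^d$ (Remark \ref{rem:adaptive}). It would also be useful to find a simple order, with a moderate constant, that attains the exponent $3/8$.

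\end{document}
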